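# The Power Envelope of Double-Estimation-Friendly Tests for Gaussian Measurement Error Models with a Non-Sparse Nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best local power for testing the coefficient of a mismeasured covariate when one of the two nuisance regressions is sparse, it is not known which, and the other may be impossible to estimate consistently. The errors are Gaussian, the measurement error variance is known, the design is fixed and arbitrary, and the sparsity bound satisfies $s\log(ep)=o(\sqrt n)$. Let the nuisance in the $Y$-model range over any class of vectors of bounded mean square. The exact power envelope is then an explicit function of the minimax risk of denoising that class, at every noise level where this risk is continuous. A companion formula holds when the nuisance in the $X$-model is dense, has a given mean square, and is nearly orthogonal to sparse combinations of the covariates. One test attains both envelopes and is valid under either model, so not knowing which model is sparse costs no power. The test is not computationally efficient in general. Its optimality follows from a reduction that turns an arbitrary test into an estimator of the dense nuisance.

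## 1 Introduction

Exposures such as diet or lung function are recorded with error, and their effects often have to be adjusted for many genetic covariates. A sparse model may describe how the exposure depends on these covariates, or how the outcome does. It is less plausible that both are sparse, since many traits depend weakly on a very large number of variants. Such a dense effect usually cannot be estimated consistently. One then wants a test that remains valid, and one wants to know how much power can be kept.

Li, Li and Ma (2021) developed a corrected decorrelated score test for sparse measurement error models. Without measurement error, Zhu and Bradic (2018) allowed one coefficient vector to be dense. Shah and Bühlmann (2023) called a test double-estimation-friendly (DEF) if it is valid when either the exposure model or the outcome model is correct; see also Xia et al. (2026). Cui, Guo, Yang and Zhang (2024) brought these ideas to measurement error models. They computed the local power of a residual product statistic when both coefficient vectors are sparse, and left its power under a dense vector open.

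Existing optimality results do not say what the best power is in this situation. Cai and Guo (2017) and Bradic, Fan and Zhu (2022) determine rates, and Xie and Huang (2026) and Lu (2026) study related questions for linear functionals. Niu et al. (2024) prove optimality of a residual product test when the nuisance is estimated consistently. For a known exposure distribution, Katsevich and Ramdas (2022) find the best test against a point alternative and relate the power of certain statistics to prediction error. Wang and Janson (2022) compute the power of several statistics when $p$ is proportional to $n$. We know of no exact bound over all tests for a general nuisance class that cannot be learned consistently, even without measurement error.

This article gives such a bound and attains it, under the Gaussian and sparsity conditions (A1)–(A3) below. There are two contributions.

First, we construct a DEF test that can use arbitrary estimators of the dense nuisance. Its validity requires no accuracy or smoothness of these estimators. Its local power is bounded below by an explicit function of their in-sample squared error.

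Second, we show that every test yields an estimator of the dense nuisance, and that the same function of this estimator's risk bounds the power of the test from above. Together the two results identify the power envelope. In the simplest case there is no measurement error and the outcome nuisance ranges over a class with minimax denoising risk $R^*$ per coordinate. If $R^*$ is continuous at the noise level $\sigma_\varepsilon$, the best efficiency relative to the classical benchmark is exactly
$$1-R^*/\sigma_\varepsilon^2 .$$
The class need not be linear, convex or sparse. The results also give the power of a residual product statistic under diffuse dense effects, and show that its efficiency can be arbitrarily small.

Section 2 constructs the test and studies its size and power. Section 3 establishes the envelope, Section 4 evaluates it in three examples, and Section 5 discusses limitations. Proofs are in the Appendix.

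Throughout, $\|\cdot\|$ is the Euclidean norm, and $P_E$ is the Euclidean projection onto a subspace or closed convex set $E$. The letters $N,N',N_j$ denote independent $N(0,I_n)$ vectors. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. The power of the two-sided normal test at squared noncentrality $x$ is
$$\Psi(x)=\Phi(\sqrt x-z)+\Phi(-\sqrt x-z).$$
"With high probability" means with probability tending to one.

## 2 Test Statistic Construction

Let $Z\in\mathbb R^{n\times p}$ be a fixed design matrix, on which we impose no condition. Let $f,g\in\mathbb R^n$ hold the values of the two nuisance functions at its rows. We observe $Y$ and $W$, where
$$Y=X\beta+g+\varepsilon,\qquad X=f+\eta,\qquad W=X+U, \tag{1}$$
and test $H_0:\beta=\beta^*$ against $\beta\ne\beta^*$. Write $\mathcal S_j=\{Z\theta:\|\theta\|_0\le js\}$. The two models are:

- **(a)** $g\in\mathcal S_1$, and $f$ is arbitrary.
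- **(b)** $f\in\mathcal S_1$, and $g$ is arbitrary.

In each model we call the arbitrary vector the *dense nuisance* and the other the *sparse nuisance*. All parameter sequences satisfy the following conditions.

- **(A1)** The vectors $\varepsilon,\eta,U$ are independent, with i.i.d. centered normal coordinates. The variance $\sigma_U^2\ge0$ is fixed and known. The other two variances are unknown and converge to positive limits $\sigma_\varepsilon^2$ and $\sigma_\eta^2$.
- **(A2)** $\|f\|+\|g\|=O(\sqrt n)$, and $\beta=\beta^*+h/\sqrt n$ for a fixed $h\in\mathbb R$.
- **(A3)** The bound $s\ge1$ is known, and $s\log(ep)=o(\sqrt n)$.

A sequence of tests is *DEF* if its rejection probability has upper limit at most $\alpha$ along every such sequence with $h=0$, under (a) and under (b).

Let $V=Y-\beta^*W$, and let $e_V,e_W$ be the centered versions of $V,W$. The limiting variances and covariance of their coordinates are
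$$\sigma_V^2=\sigma_\varepsilon^2+\beta^{*2}\sigma_U^2,\qquad \sigma_W^2=\sigma_\eta^2+\sigma_U^2,\qquad c_0=-\beta^*\sigma_U^2 .$$
An *ordering* $(A,B)$ is either $(V,W)$ or $(W,V)$. The *true ordering* puts first the variable whose null mean is sparse, so it is $(V,W)$ under (a) and $(W,V)$ under (b). In the true ordering define
$$\omega^2=\sigma_B^2-\frac{c_0^2}{\sigma_A^2}>0,\qquad J=\sigma_V^2\sigma_W^2+c_0^2=\sigma_A^2\omega^2+2c_0^2 .$$
Our results are expressed through
$$\Gamma(R)=\frac{\omega^2R}{\omega^2-R}\quad(0\le R<\omega^2),\qquad I_0=\frac{\sigma_\eta^4}{J},$$
$$I_b(x)=\frac{\sigma_\eta^4}{J+\sigma_W^2x},\qquad I_a(q,x)=\frac{q-x}{\sigma_V^2}+\frac{(\sigma_\eta^2+x)^2}{J+\sigma_V^2x}. \tag{2}$$

Here $\Psi(h^2I_0)$ is the classical power when both models are sparse and linear. The argument $x$ measures the unlearned part of the dense nuisance. Under (b) this part acts as extra outcome noise. Under (a) it acts as extra exposure variation, while the learned part, of size $q-x$, acts as an instrument. Differentiation shows that $I_a$ and $I_b$ are nonincreasing in $x$, and that $I_a(q,q)\ge I_0$ for $q\ge0$.

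### 2.1 The Testing Procedure

For $S\subset\{1,\dots,p\}$, let $P_S$ project onto the corresponding columns of $Z$. Define the seminorm
$$\|u\|_*=\max_{|S|\le4s}\|P_Su\| .$$
Choose $\lambda$ with $s\log(ep)=o(\lambda^2)$ and $\lambda^2=o(\sqrt n)$, and put
$$\tau=(\lambda^2/\sqrt n+1/\log n)^{1/2},\qquad K=\{u:\|u\|_*\le\lambda\}.$$
Independently of the data, draw $N$ and three independent variables $\upsilon_1,\upsilon_2,\upsilon_3$ uniform on $[1,2]$.

A *library* is a measurable rule that maps a vector in $\mathbb R^n$ to a list $\hat m_1,\dots,\hat m_L$ of estimates of its mean, where $\log L=O(n^{2/3})$. It may use $Z$ and its own independent randomness. We always add $\hat m_0=0$. A single ridge fit is one example.

**Step 1: sparse fits.** For $C\in\{V,W\}$, let $r_C$ minimize $\|\cdot\|_*$ over $C-\mathcal S_1$, and put $\hat\sigma_C^2=\|r_C\|^2/n$. We say that $C$ *passes* if $\|r_C\|_*\le\upsilon_1\lambda$, and *fails* otherwise. The residual product statistic is
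$$T_0=\frac{n^{-1/2}(r_V^\top r_W-nc_0)}{(\hat\sigma_V^2\hat\sigma_W^2+c_0^2)^{1/2}} .$$
It has the form of the statistic of Cui et al. (2024), with our sparse fits and a normal-theory variance.

**Step 2: learned residuals.** Carry out this step for each ordering in which $A$ passes. Let $k$ be the point of $n^{-2/5}(\mathbb Z+\upsilon_2)$ nearest to $c_0/\hat\sigma_A^2$. Apply the library to
$$\tilde B=B-kA+\tau N ,$$
and form the finite set
$$\mathcal U=\big\{P_K\big(in^{-1}(\tilde B-\hat m_j)\big):\ 0\le j\le L,\ 1\le i\le n^2\big\}.$$
Put $D(u)=N^\top u/(n\tau)$. Let $\hat u$ minimize $Q(u)=\|u\|^2/n-2D(u)$ over $\mathcal U$, let $u_0=P_K\tilde B$, and define
$$\hat e=\hat u/D(\hat u),\qquad \hat e_0=u_0/D(u_0).$$

**Step 3: locating the dense nuisance.** If both variables pass, put $r=r_B-kr_A$ and $d=r-\hat e$ in each ordering. We say that $B$ is *flagged* if $|r_B^\top d|>\upsilon_3\tau n$.

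**Step 4: the statistic.** For an ordering and a vector $u$, write
$$T(u)=\frac{n^{-1/2}\{r_A^\top(u+kr_A)-nc_0\}}{(\hat\sigma_A^2\|u\|^2/n+2c_0^2)^{1/2}} . \tag{3}$$
Define $T$ by the first of the following cases that applies.

1. If $V$ fails or is flagged, take $(A,B)=(W,V)$ and $T=T(\hat e)$.
2. If $W$ fails, take $(A,B)=(V,W)$ and $T=T(\hat e_0)$.
3. If $W$ is flagged, take $(A,B)=(V,W)$ and $T=T(r+(w-1)\bar d)$, where
$$\bar d=\frac{r^\top d}{\|d\|^2}\,d,\qquad \hat v=\hat\sigma_W^2-\frac{\|\bar d\|^2}{n},\qquad w=\frac{\hat v+c_0^2/\hat\sigma_V^2}{\hat v-\sigma_U^2}.$$
4. Otherwise take $T=T_0$.

Set $T=0$ if a required quantity is undefined. The test rejects when $|T|>z$.

**Remark 1.** The error $U$ enters both $V$ and $W$, so fitting one of them biases their residual product. For example, least squares residuals with $p<n$ shift its null mean by $-c_0p/\sqrt n$. Subtracting $kA$ removes almost all of this dependence, and division by $D$ corrects for the rest. The quantity $D$ is a Monte Carlo divergence, as in Ramani, Blu and Unser (2008). It plays the role of the degrees-of-freedom adjustments of Bellec and Zhang (2022) and Celentano and Montanari (2024). We analyze it by Gaussian noise splitting (Leiner et al., 2025). The rounding of $k$ is a version of Le Cam's discretization.

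### 2.2 Size and Local Power

**Theorem 1.** *Assume (A1)–(A3) and $h=0$. For every library, $T\xrightarrow{d}N(0,1)$ under model (a) and under model (b).*

Inverting the test therefore gives a confidence set with asymptotic coverage $1-\alpha$ under either model.

We say that the library has *accuracy* $R$ along a parameter sequence if, in the true ordering,
$$\min_j\ n^{-1}\|\hat m_j-(\mathbb EB-k\,\mathbb EA)\|^2\le R+o_p(1).$$

**Theorem 2.** *Assume (A1)–(A3), and let $R<\omega^2$.*

*(i) Under (b), if the library has accuracy $R$, then $\liminf P(|T|>z)\ge\Psi\{h^2I_b(\Gamma(R))\}$.*

*(ii) Under (a), for every library, $\liminf P(|T|>z)\ge\Psi(h^2I_0)$.*

*Suppose further that the dense nuisance lies in $m+\mathcal S_1$, where $\|m\|_*=o(\lambda)$ and $\|m\|^2/n\to q$.*

*(iii) Under (a), if the library has accuracy $R$, then $\liminf P(|T|>z)\ge\Psi\{h^2I_a(q,\Gamma(R))\}$.*

*(iv) The probability $P(|T_0|>z)$ tends to $\Psi\{h^2I_a(q,q)\}$ under (a) and to $\Psi\{h^2I_b(q)\}$ under (b).*

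By part (iv), the residual product statistic leaves the whole of such a dense effect unlearned.

## 3 Optimal Power under a Non-Sparse Nuisance

### 3.1 From Tests to Estimators

For a possibly randomized estimator $\hat m$, define its denoising risk at $m$ and noise level $a$ by
$$\mathcal R_n(\hat m,m,a)=n^{-1}\mathbb E\|\hat m(m+aN)-m\|^2 .$$
The next theorem is a converse to Theorem 2 that holds separately at each value of the nuisance.

**Theorem 3.** *Fix model (a) or (b), the limiting variances in (A1), and $0<\omega_0<\omega$. For every sequence of tests $\varphi_n$ there are estimators $\hat m_n$ with the following property.*

*Let $m_n$ be any vectors with $\|m_n\|=O(\sqrt n)$, and under (a) suppose that $\|m_n\|^2/n\to q$. Let $R\in[0,\omega^2)$ satisfy*
$$R\le\limsup\mathcal R_n(\hat m_n,m_n,\omega_0).$$
*Suppose that $\limsup\mathbb E\varphi_n\le\alpha$ at the null parameter with the limiting variances, sparse nuisance zero and dense nuisance $m_n$. Then for every $h>0$ there is a parameter sequence along which*
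$$\liminf\mathbb E\varphi_n\le\begin{cases}\Psi\{h^2I_a(q,\Gamma(R))\}&\text{under (a)},\\ \Psi\{h^2I_b(\Gamma(R))\}&\text{under (b)}.\end{cases}$$
*This sequence has $|\beta-\beta^*|=h/\sqrt n$, the same limiting variances, sparse nuisance zero, and dense nuisance within distance $O(1)$ of $m_n$.*

The estimators do not depend on $m_n$ or $h$. A test can therefore be powerful only at those nuisance values that one fixed estimator recovers accurately.

**Remark 2.** By the identity of Brown (1971), a prior with Bayes risk $R$, convolved with the noise, has Fisher information $1/\{\omega^2+\Gamma(R)\}$ per coordinate. This explains the form of (2). It does not prove a power bound, because an arbitrary high-dimensional mixture need not be locally asymptotically normal. Our proof uses no prior. It rests on the fact that a test responds to only a few directions of a Gaussian shift, which goes back to Janssen (2000).

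### 3.2 The Power Envelope

Let $\mathcal M_n\subset\mathbb R^n$ be nonempty sets with $\sup_{m\in\mathcal M_n}\|m\|=O(\sqrt n)$. Their minimax denoising risk is
$$R^*(a)=\limsup_n\ \inf_{\hat m}\ \sup_{m\in\mathcal M_n}\mathcal R_n(\hat m,m,a).$$
Linear shrinkage gives $R^*(a)\le a^2M/(a^2+M)$ for some $M<\infty$, so $\Gamma(R^*(\omega))$ is finite. The function $R^*$ is nondecreasing, because noise can be added, and so it has at most countably many discontinuities. If the sets are star-shaped about zero, rescaling gives $R^*(ta)\le t^2R^*(a)$ for $t\ge1$. In that case $R^*$ is continuous on $(0,\infty)$.

Fix a model, the limiting variances and $h>0$. Consider all parameter sequences with $\beta=\beta^*\pm h/\sqrt n$ whose dense nuisance lies within distance $O(1)$ of $\mathcal M_n+\mathcal S_1$. This distance is the usual local neighborhood, of order $n^{-1/2}$ per coordinate. The *guaranteed power* of a sequence of tests is the infimum of $\liminf\mathbb E\varphi_n$ over these sequences. The *power envelope* is the supremum of the guaranteed power over all DEF tests.

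**Theorem 4.** *Assume (A1)–(A3), and put $\Gamma^*=\Gamma(R^*(\omega))$.*

*(i) Under (b), if $R^*$ is continuous at $\omega$, the power envelope is*
$$\Psi\left(\frac{h^2\sigma_\eta^4}{J+\sigma_W^2\Gamma^*}\right).$$

*(ii) Under (a), suppose that $R^*$ is continuous at $\omega$, and that $\|m\|_*=o(n^{1/4})$ and $\|m\|^2/n\to q$ uniformly over $\mathcal M_n$. The power envelope is*
$$\Psi\left(h^2\left\{\frac{q-\Gamma^*}{\sigma_V^2}+\frac{(\sigma_\eta^2+\Gamma^*)^2}{J+\sigma_V^2\Gamma^*}\right\}\right).$$

*(iii) Under (a), if $0\in\mathcal M_n$, the power envelope is $\Psi(h^2I_0)$.*

*Given one class for each model, a single test from Section 2 attains these envelopes in both models, for all $h$ and all limiting variances covered above. The envelopes are unchanged if the tests are required to be valid only in the true model with sparse nuisance zero.*

Thus the DEF property costs no local power. Under (b), and at a continuity point, the classical power can be guaranteed if and only if $R^*(\omega)=0$. Setting $\sigma_U=0$ gives the formula in the introduction.

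**Corollary 1.** *Let $\sigma_U=0$ in Theorem 4(i). The envelope is*
$$\Psi\left\{h^2\,\frac{\sigma_\eta^2}{\sigma_\varepsilon^2}\left(1-\frac{R^*(\sigma_\varepsilon)}{\sigma_\varepsilon^2}\right)\right\},$$
*and it cannot be exceeded even when the distribution of $X$ is known.*

## 4 Examples

We use the following standard fact. Suppose that a prior gives $\mathcal M_n$ probability tending to one and satisfies $\mathbb E\|m\|^4=O(n^2)$. Then the minimax risk is at least its Bayes risk minus $o(1)$. To see this, project the estimator onto a ball of radius $O(\sqrt n)$ containing $\mathcal M_n$, and apply the Cauchy–Schwarz inequality outside $\mathcal M_n$.

**Example 1 (dense linear models).** Let $\mathcal M_n=\{Z\gamma:\|\gamma\|\le\rho\}$, the dense class considered by Cui et al. (2024). Suppose that the eigenvalues $t_i$ of $ZZ^\top/n$ are bounded and that their empirical distribution converges to $F$, with $F(\{0\})<1$. Let $\kappa>0$ solve
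$$\omega^2\int_{t>0} t^{-1}(\sqrt t/\kappa-1)_+\,dF(t)=\rho^2 .$$
Then
$$R^*(\omega)=\omega^2\int_{t>0}(1-\kappa/\sqrt t)_+\,dF(t).$$

This is the calculation of Pinsker (1980). In the eigenbasis the class is the ellipsoid $\sum m_i^2/t_i\le n\rho^2$. Multiplying coordinate $i$ by $(1-\kappa/\sqrt{t_i})_+$ gives total squared bias at most $n\kappa^2\rho^2$, and hence the upper bound. Independent normal priors with variances $(1-\epsilon)\omega^2(\sqrt{t_i}/\kappa-1)_+$ give the lower bound as $\epsilon\downarrow0$. Parts (i) and (iii) of Theorem 4 now give the envelope whichever coefficient vector is dense.

**Example 2 (polygenic effects).** Let $\Sigma_n$ be a covariance matrix with bounded ordered eigenvalues $t_i$ and limiting spectral distribution $F$. In its eigenbasis, let
$$\mathcal M_n=\Big\{m:\ \|m\|_*\le\{s\log(ep)\sqrt n\}^{1/4},\ \ \max_j\Big|\sum_{i\le j}(m_i^2-t_i)\Big|\le n^{3/4}\Big\}.$$
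A draw from $N(0,\Sigma_n)$ lies in this set with high probability, by a union bound and Kolmogorov's inequality. Summation by parts shows that the linear Bayes rule attains its Bayes risk uniformly over the set, up to $o(1)$. Parts (i) and (ii) of Theorem 4 apply, with
$$\omega^2+q=\int(\omega^2+t)\,dF(t),\qquad \omega^2+\Gamma^*=\Big\{\int\frac{dF(t)}{\omega^2+t}\Big\}^{-1}.$$
The optimal test thus replaces the arithmetic mean that governs $T_0$ by a harmonic mean.

For instance, let $p=n$, let $Z$ be a realization of a standard normal matrix, and let $\Sigma_n=\rho^2ZZ^\top/p$. The Marchenko–Pastur law gives
$$q=\rho^2,\qquad \Gamma^*=\tfrac12\omega^2\big\{(1+4\rho^2/\omega^2)^{1/2}-1\big\}.$$
Under (b), the efficiency $I_b(q)/I_b(\Gamma^*)$ of $T_0$ tends to zero as $\rho\to\infty$.

**Example 3 (bounded misspecification).** Under (b), let $\mathcal M_n=[-a,a]^n$, so that $g$ is only assumed bounded. Coordinatewise estimators and product priors show that $R^*$ is the minimax risk for one bounded normal mean. Bickel (1981) proved that this risk equals $\omega^2\{1-\pi^2\omega^2/a^2+o(a^{-2})\}$ as $a\to\infty$. Hence $\Gamma^*\sim a^2/\pi^2$.

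A typical vector of random signs $\pm a$ satisfies the assumptions of Theorem 2(iv) with $q=a^2$. At such a vector, the ratio of the optimal guaranteed squared noncentrality to that of $T_0$ tends to $\pi^2$. This gain is available even though no coordinate of $g$ can be predicted from the other observations.

## 5 Discussion

For Gaussian errors and one sufficiently sparse model, Theorem 4 reduces optimal testing to a denoising problem. Every exact asymptotic minimax denoising risk for a class of bounded mean square gives an exact power envelope under (b), at its continuity points.

The results have four limits.

- Both validity and optimality use normal, homoscedastic errors, whereas Cui et al. (2024) allow sub-Gaussian errors.
- The seminorm $\|\cdot\|_*$ and the library used in Theorem 4 involve exhaustive searches. We make no claim about polynomial-time attainment.
- At a discontinuity of $R^*$, the proof only places the envelope between the values given by the two one-sided limits.
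- Under (a), classes outside parts (ii) and (iii) of Theorem 4 receive only the bounds of Theorems 2 and 3.

## References

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

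Celentano, M. and Montanari, A. (2024). Correlation adjusted debiased Lasso: debiasing the Lasso with inaccurate covariate model. *J. R. Stat. Soc. B* 86.

Cui, S., Guo, X., Yang, S. and Zhang, Z. (2024). Double-estimation-friendly inference for high-dimensional measurement error models with non-sparse adaptability. arXiv:2409.16463.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* 28.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

Li, M., Li, R. and Ma, Y. (2021). Inference in high dimensional linear measurement error models. *J. Multivariate Anal.* 184.

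Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Ramani, S., Blu, T. and Unser, M. (2008). Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.* 17.

Shah, R. D. and Bühlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.* 38.

Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* 109.

Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression F-test doubly robust? arXiv:2609.39905.

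Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. *Electron. J. Stat.* 12.

## Appendix

Put $\chi=1$ under (a) and $\chi=0$ under (b). Write $\sigma_{V,n}^2$, $\sigma_{W,n}^2$ and $c_n$ for the variances and covariance of the coordinates of $e_V,e_W$ at sample size $n$. From (1),
$$\mathbb EV=g+hf/\sqrt n,\qquad \mathbb EW=f,\qquad \sqrt n(c_n-c_0)\to h\sigma_\eta^2 .$$

### Proof of Theorem 1

For $x\in\mathcal S_4$ and every $y$,
$$\|x\|=\|x\|_*,\qquad |x^\top y|\le\|x\|\,\|y\|_* . \tag{4}$$
A chi-squared tail bound and a union bound give $\|N\|_*=O_p(\{s\log(ep)\}^{1/2})=o_p(\lambda)$. We also have
$$\lambda\to\infty,\qquad \tau\to0,\qquad 1/\tau\le\sqrt{\log n},\qquad \lambda^2/\tau=o(\sqrt n).$$
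We begin with two reductions.

*The outcome of Step 1.* The $\|\cdot\|_*$-distances of $C$ and of $\mathbb EC$ from $\mathcal S_1$ differ by $o_p(\lambda)$. Passing to a subsequence, assume that the second distance, divided by $\lambda$, converges in $[0,\infty]$ for both $C=V$ and $C=W$. Condition on $\upsilon_1$, which almost surely differs from both limits. Each variable then either passes with high probability or fails with high probability.

If $C$ passes, then $\mathbb EC\in\mu_C+\mathcal S_1$ for a nonrandom $\mu_C$ with $\|\mu_C\|_*=O(\lambda)$. For any such $\mu_C$, (4) gives $\|\mu_C\|=O(\sqrt n)$ and
$$r_C=\mu_C+e_C+\Delta_C,\qquad \Delta_C\in\mathcal S_2,\qquad \|\Delta_C\|=O_p(\lambda). \tag{5}$$
In the true ordering $A$ passes, and we take $\mu_A=\chi hf/\sqrt n$.

*The value of $k$.* Consider either ordering in which $A$ passes. By (4) and (5),
$$\hat\sigma_A^2=\|\mu_A\|^2/n+\sigma_{A,n}^2+O_p(n^{-1/2}).$$
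The grid in Step 2 has spacing $n^{-2/5}$ and a uniform shift. With high probability, $k$ is therefore unchanged if the $O_p$ term is deleted. We replace $k$ by this version, which is a bounded function of $\upsilon_2$ alone. All independence statements below are conditional on $\upsilon_2$, and all bounds are uniform in it.

Put $\mu'=\mathbb EB-k\,\mathbb EA$ and $\xi=e_B-ke_A$. The coordinate variance $\omega_n^2$ of $\xi$ is bounded away from zero and infinity. Gaussian regression gives
$$e_A=t_n\xi+\zeta,\qquad t_n=(c_n-k\sigma_{A,n}^2)/\omega_n^2 . \tag{6}$$
Let $\mathcal F$ be generated by $\xi$, $N$, the $\upsilon_i$ and the randomness of the library. Then $\hat e$ and $\hat e_0$ are $\mathcal F$-measurable. Given $\mathcal F$, the vector $\zeta$ is centered normal with covariance $\sigma_{\zeta,n}^2I_n$. In the true ordering,
$$t_n=O(n^{-2/5}),\qquad \omega_n\to\omega,\qquad \sigma_{\zeta,n}\to\sigma_A .$$

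**Lemma 1.** *In either ordering in which $A$ passes, both $u=\hat e$ and $u=\hat e_0$ satisfy*
$$\|u\|=O_p(\sqrt n),\qquad \|u\|_*=O_p(\lambda),\qquad \xi^\top u=n\omega_n^2+O_p(n^{6/7}). \tag{7}$$
*Moreover,*
$$\mu'^\top\hat e_0/n\ge\|\hat e_0\|^2/n-\omega_n^2-o_p(1). \tag{8}$$
*In the true ordering, if the library has accuracy $R<\omega^2$, then*
$$\|\hat e\|^2/n\le\omega^2+\Gamma(R)+o_p(1). \tag{9}$$

*Proof.* The normal vector $N/\tau-\xi/\omega_n^2$ is uncorrelated with $\xi+\tau N$. It is therefore independent of $\tilde B$ and of $\mathcal U$. Since $\log|\mathcal U|=O(n^{2/3})$, a union bound gives, uniformly over $u\in\mathcal U$,
$$\Big|D(u)-\frac{\xi^\top u}{n\omega_n^2}\Big|\le\frac{\|u\|}{\sqrt n}\,O_p(n^{-1/6}/\tau)=\frac{\|u\|}{\sqrt n}\,o_p(n^{-1/7}). \tag{10}$$
Consequently,
$$Q(u)=\frac{\|u-\xi/\omega_n^2\|^2}{n}-\frac1{\omega_n^2}+o_p(1)\Big(1+\frac{\|u\|}{\sqrt n}\Big).$$
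With high probability $\xi/\omega_n^2\in K$, and then projection onto $K$ does not increase the distance to this vector.

Take $j=0$ and $i/n$ nearest to $a_n=(\omega_n^2+\|\mu'\|^2/n)^{-1}$. This gives $Q(\hat u)\le-a_n+o_p(1)$, where $a_n$ is bounded away from zero. So $D(\hat u)$ is bounded away from zero with high probability. Also $\|\hat u\|^2/n\le2D(\hat u)=O_p(\|\hat u\|/\sqrt n)$. Together with (10) and $\hat u\in K$, this proves (7) for $\hat e$.

Next take the best $j$ and $i/n$ nearest to $\omega_n^{-2}$. Under the accuracy assumption this gives
$$-Q(\hat u)\ge(\omega^2-R)/\omega^4-o_p(1).$$
The inequality $2D-a\le D^2/a$, with $a=\|\hat u\|^2/n$, gives $-Q(\hat u)\le n/\|\hat e\|^2$. Since $\omega^4/(\omega^2-R)=\omega^2+\Gamma(R)$, we obtain (9).

Finally, for each fixed real $a$ we have $a\xi\in K$ with high probability. The projection inequality then reads
$$a(\tilde B-u_0)^\top\xi\le(\tilde B-u_0)^\top u_0\le\|\tilde B\|^2=O_p(n).$$
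As $a$ is arbitrary, $(\tilde B-u_0)^\top\xi=o_p(n)$. Since $u_0\in\mathcal U$ and $\|u_0\|\le\|\tilde B\|$, (10) gives $D(u_0)=1+o_p(1)$ and (7) for $\hat e_0$. Taking $a=0$ gives $\tilde B^\top u_0\ge\|u_0\|^2$. Substituting $\tilde B=\mu'+\xi+\tau N$ yields (8). ∎

When both variables pass, put $r^\circ=\mu_B-k\mu_A+\xi$ and $d^\circ=r^\circ-\hat e$. These vectors are $\mathcal F$-measurable, with norms $O_p(\sqrt n)$ and seminorms $O_p(\lambda)$. By (5) and (7),
$$r-r^\circ=d-d^\circ\in\mathcal S_4,\qquad \|r-r^\circ\|=O_p(\lambda),$$
$$\xi^\top r^\circ=n\omega_n^2+O_p(\sqrt n),\qquad \xi^\top d^\circ=O_p(n^{6/7}). \tag{11}$$

**Lemma 2.** *Suppose that both variables pass. With high probability, the first variable of the true ordering is not flagged. In the true ordering, the event that $B$ is flagged agrees with high probability with the $\mathcal F$-measurable event*
$$H=\{|r^{\circ\top}d^\circ|>\upsilon_3\tau n\}.$$
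*On the complement of $H$, $\|r\|^2\le\|\hat e\|^2+o_p(n)$.*

*Proof.* Let $C$ be the first variable of the true ordering, so that $\|r_C-e_C\|=O_p(\lambda)$. In either ordering, $e_C$ is a linear combination of $\xi$ and $\zeta$ with bounded coefficients. Since $\zeta^\top d^\circ=O_p(\sqrt n)$, (11) gives
$$r_C^\top d=O_p(n^{6/7})=o_p(\tau n).$$
In the ordering with $B=C$, this proves the first assertion. In the true ordering it gives
$$r_B^\top d=r^\top d+kr_A^\top d=r^{\circ\top}d^\circ+o_p(\tau n).$$
The variable $\upsilon_3$ is uniform and independent of these quantities, which proves the second assertion. The last follows from $\|\hat e\|^2=\|r\|^2-2r^\top d+\|d\|^2$. ∎

From now on we use the true ordering. For $\iota\in\{0,1\}$, say that $u$ has *type $\iota$* if $u=u^\circ+\Delta$, where $u^\circ$ is $\mathcal F$-measurable, $\Delta\in\mathcal S_4$, and
$$\|u^\circ\|=O_p(\sqrt n),\qquad \|u^\circ\|_*+\|\Delta\|=O_p(\lambda/\tau),\qquad \xi^\top u^\circ=\iota n\omega_n^2+O_p(n^{6/7}/\tau).$$

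**Lemma 3.** *If $u$ has type 0, then $r_A^\top u=O_p(\sqrt n)$. If $u$ has type 1, then*
$$T(u)=G_n+h\Lambda_n+o_p(1),\qquad \Lambda_n=\frac{\sigma_\eta^2+\chi f^\top u^\circ/n}{(\sigma_A^2\|u^\circ\|^2/n+2c_0^2)^{1/2}}, \tag{12}$$
*where the conditional distribution of $G_n$ given $\mathcal F$ converges to $N(0,1)$.*

*Proof.* By (4), both $r_A^\top\Delta$ and $\Delta_A^\top u^\circ$ are $O_p(\lambda^2/\tau)=o_p(\sqrt n)$. Also $t_nn^{6/7}/\tau=o(\sqrt n)$. Hence (5) and (6) give
$$\frac{r_A^\top u}{\sqrt n}=\frac{\zeta^\top u^\circ}{\sqrt n}+\iota\sqrt n(c_n-k\sigma_{A,n}^2)+\frac{\chi hf^\top u^\circ}{n}+o_p(1).$$
This proves the first claim. Since $t_n\to0$ and $\lambda^2=o(\sqrt n)$, we also have
$$\|r_A\|^2-n\sigma_{A,n}^2=\|\zeta\|^2-n\sigma_{\zeta,n}^2+o_p(\sqrt n).$$
For $\iota=1$, the numerator of (3) therefore equals
$$\frac{\zeta^\top u^\circ+k(\|\zeta\|^2-n\sigma_{\zeta,n}^2)}{\sqrt n}+h\Big(\sigma_\eta^2+\frac{\chi f^\top u^\circ}{n}\Big)+o_p(1).$$
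By rotation invariance, the conditional law of
$$\Big(\frac{\zeta^\top u^\circ}{\|u^\circ\|},\ \frac{\|\zeta\|^2-n\sigma_{\zeta,n}^2}{\sqrt n}\Big)$$
does not depend on $u^\circ$. It converges to that of independent centered normals with variances $\sigma_A^2$ and $2\sigma_A^4$. Further, $k\sigma_A^2\to c_0$, and the Cauchy–Schwarz inequality gives $\|u^\circ\|^2/n\ge\omega^2-o_p(1)$. Division by the denominator of (3) proves (12). ∎

By Lemma 2, with high probability only cases 1 and 4 occur under (b), and only cases 2, 3 and 4 occur under (a). The selected case agrees with high probability with an $\mathcal F$-measurable choice. We verify (12) on the event defining each case.

*Cases 1 and 2.* The vectors $\hat e$ and $\hat e_0$ have type 1 by Lemma 1.

*Case 4.* The vector $r$ has type 1 by (11). The statistics $T_0$ and $T(r)$ have the same numerator, which is $O_p(1)$. Hence $r_A^\top r_B/n=c_0+o_p(1)$. Expanding $\|r_B-kr_A\|^2$ now gives
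$$\hat\sigma_A^2\|r\|^2/n+2c_0^2=\hat\sigma_V^2\hat\sigma_W^2+c_0^2+o_p(1).$$
So $T_0=T(r)+o_p(1)$. This holds whenever both variables pass.

*Case 3.* On $H$ we have $\|d^\circ\|\ge\tau n/\|r^\circ\|$. Thus $\check d=\sqrt n\,d/\|d^\circ\|$ has type 0, and $\|\check d\|^2/n=1+o_p(1)$. Define the $\mathcal F$-measurable quantities
$$q_n=\frac{\|\mu_W\|^2}{n},\qquad y=\frac{(r^{\circ\top}d^\circ)^2}{n\|d^\circ\|^2},\qquad x=(q_n-y)_+ .$$
We have $\|r-\mu_W-\xi\|=o_p(\sqrt n)$ and $\xi^\top\bar d=o_p(n)$. It follows that
$$\|\bar d\|^2/n=y+o_p(1),\qquad \mu_W^\top\bar d/n=y+o_p(1). \tag{13}$$
The Cauchy–Schwarz inequality gives $y\le q_n+o_p(1)$. Hence $\hat v=\sigma_W^2+x+o_p(1)$ and
$$w=\frac{J+\sigma_V^2x}{\sigma_V^2(\sigma_\eta^2+x)}+o_p(1). \tag{14}$$
The vector used in this case is therefore $r+\{a+o_p(1)\}\check d$, with $a=O_p(1)$ measurable with respect to $\mathcal F$. By the first part of Lemma 3, the $o_p(1)$ term may be dropped. The remaining vector has type 1.

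Thus (12) holds for $T$ itself, with an $\mathcal F$-measurable $\Lambda_n$. Setting $h=0$ proves the theorem. ∎

### Proof of Theorem 2

By (12), $P(|T|>z)=\mathbb E\Psi(h^2\Lambda_n^2)+o(1)$. It suffices to bound $\Lambda_n^2$.

Under (b), inequality (9) and Lemma 2 give $\|u^\circ\|^2/n\le\omega^2+\Gamma(R)+o_p(1)$ in cases 1 and 4. Hence $\Lambda_n^2\ge I_b(\Gamma(R))-o_p(1)$, which proves (i).

Now assume (a). In case 2 put $x=(\|\hat e_0\|^2/n-\omega^2)_+$, so that $\|\hat e_0\|^2/n=\omega^2+x+o_p(1)$ by (7). Since $g\in\mathcal S_1$, (4) gives $f^\top\hat e_0=\mu'^\top\hat e_0+o_p(n)$. By (8),
$$\Lambda_n^2\ge I_a(x,x)-o_p(1)\ge I_0-o_p(1).$$

In cases 3 and 4, (4) gives $f^\top u^\circ=\mu_W^\top u^\circ+o_p(n)$, and $\|r\|^2/n=\omega^2+q_n+o_p(1)$. In case 4 it follows that $\Lambda_n^2=I_a(q_n,x)+o_p(1)$ with $x=q_n$. In case 3 write $u=(r-\bar d)+w\bar d$, an orthogonal sum. By (13) and (14),
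$$\Lambda_n^2=\frac{(\sigma_\eta^2+x+wy)^2}{J+\sigma_V^2x+\sigma_V^2w^2y}+o_p(1)=I_a(q_n,x)+o_p(1).$$
In both cases $x\le q_n$, so $I_a(q_n,x)\ge I_a(q_n,q_n)\ge I_0$. This proves (ii).

Under the assumptions of (iii), $W$ passes and we may take $\mu_W=m$. In case 3 we have $\|r-\bar d\|\le\|r-d\|=\|\hat e\|$. In case 4, Lemma 2 gives $\|r\|^2\le\|\hat e\|^2+o_p(n)$. In both cases, (9) yields $x\le\Gamma(R)+o_p(1)$. Monotonicity of $I_a$ proves (iii).

Under the assumptions of (iv), both variables pass, $T_0=T(r)+o_p(1)$, and $\|r\|^2/n=\omega^2+q+o_p(1)$. Under (a) we also have $f^\top r^\circ/n=q+o_p(1)$. Substitution in (12) proves (iv). ∎

### Proof of Theorem 3

We need two lemmas. The first is a form of Janssen's (2000) observation, proved by the energy increment argument of Frieze and Kannan (1999). The second is a Gaussian analogue of the blowing-up argument of Ahlswede, Gács and Körner (1976).

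**Lemma 4.** *Let $\varphi:\mathbb R^n\to[0,1]$ be measurable and put $F(x)=\mathbb E\varphi(x+N)$. For $M,\epsilon>0$ there is a subspace $E$ of dimension at most $e^{M^2}/\epsilon^2$ such that*
$$|F(x)-F(P_{E'}x)|\le2\epsilon$$
*for all $\|x\|\le M$ and all subspaces $E'\supset E$. If $\varphi$ depends measurably on a further argument, $E$ can be chosen to do so too.*

*Proof.* Put $\varphi_E=\mathbb E\{\varphi(N)\mid P_EN\}$ and $L_x=\exp(x^\top N-\|x\|^2/2)$. With $E_x=E+\mathbb Rx$, we have $F(x)=\mathbb E(\varphi_{E_x}L_x)$ and $F(P_Ex)=\mathbb E(\varphi_EL_x)$. The Cauchy–Schwarz inequality gives
$$|F(x)-F(P_Ex)|^2\le e^{M^2}\big(\mathbb E\varphi_{E_x}^2-\mathbb E\varphi_E^2\big).$$
Fix a dense sequence in the ball and start with $E=\{0\}$. If some point of the sequence has $|F(x)-F(P_Ex)|>\epsilon$, adjoin the first such point to $E$, and repeat. Each step raises $\mathbb E\varphi_E^2\in[0,1]$ by more than $\epsilon^2e^{-M^2}$, so the process stops within the stated number of steps. The construction is measurable.

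By continuity, $|F(x)-F(P_Ex)|\le\epsilon$ on the whole ball. Apply this to $x$ and to $P_{E'}x$, which have the same projection onto $E$. ∎

**Lemma 5.** *Let $\mathcal A_n\subset\mathbb R^n$ be Borel sets. Let $m_n,b_n$ be nonrandom vectors with $\|b_n\|=O(1)$. Let $a_n$ be bounded, let $\rho_n$ be bounded away from zero, and let $L_n\to\infty$. Suppose that*
$$\liminf P\{m_n+(a_n^2+\rho_n^2)^{1/2}N\in\mathcal A_n\}>0 .$$
*Then, with high probability, at least one of the vectors $m_n+b_n+a_nN_0+\rho_nN_j$, $1\le j\le L_n$, lies in $\mathcal A_n$.*

*Proof.* Let $\psi(x)=P(x+\rho_nN\in\mathcal A_n)$. If $\psi\equiv1$ there is nothing to prove. Otherwise the Neyman–Pearson lemma shows that $\Phi^{-1}\circ\psi$ is Lipschitz with constant $1/\rho_n$. By the Gaussian Poincaré inequality,
$$S_n=\Phi^{-1}\{\psi(m_n+a_nN_0)\}$$
has variance at most $a_n^2/\rho_n^2$.

For some $\epsilon>0$ and all large $n$ we have $\mathbb E\Phi(S_n)\ge\epsilon$, and hence $P\{S_n\ge\Phi^{-1}(\epsilon/2)\}\ge\epsilon/2$. By Chebyshev's inequality, $\mathbb ES_n$ is bounded below, and $S_n$ is bounded below in probability. Adding $b_n$ to the argument changes $S_n$ by $O(1)$. The success probability of each trial, given $N_0$, is thus bounded away from zero in probability. The trials are conditionally independent, so the claim follows. ∎

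We now prove the theorem. Use the true ordering, and in this proof put $k=c_0/\sigma_A^2$ and $B'=B-kA$. Regard the test as a function $\varphi_n(A,B')$ with values in $[0,1]$. At the stated null parameter, $B'=m_n+\xi$ with $\xi\sim N(0,\omega^2I_n)$, and $A\sim N(0,\sigma_A^2I_n)$ is independent of $B'$.

**Step 1: a subspace obtained from the test.** Let $\mathcal V_n=\{j/\log n:j\in\mathbb Z,\ |j|\le\log^2n\}$. For $v\in\mathbb R^n$ and each $\nu\in\mathcal V_n$, apply Lemma 4 to
$$x\mapsto\varphi_n\{\sigma_A(1+\nu/\sqrt n)^{1/2}x,\ v\},$$
with $M^2=\log\log n$ and $\epsilon=1/\log n$. Let $E(v)$ be the span of $v$ and all the resulting subspaces. Its dimension is $O(\log^5n)$, and the map $v\mapsto E(v)$ does not depend on $m_n$ or $h$.

**Step 2: the estimator.** Fix $\omega_1\in(\omega_0,\omega)$ and put $a=(\omega_1^2-\omega_0^2)^{1/2}$. Given $v=m+\omega_0N$, form the independent vectors
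$$v'=v+aN',\qquad v''=v-\omega_0^2N'/a .$$
Let $E^+$ be the sum of the subspaces $E(v'+(\omega^2-\omega_1^2)^{1/2}N_j)$ over $1\le j\le\log n$. Define $\hat m_n=P_{E^+}v''$. Since $v''$ is independent of $E^+$ and $\dim E^+=o(n)$,
$$\mathcal R_n(\hat m_n,m,\omega_0)=n^{-1}\mathbb E\|m-P_{E^+}m\|^2+o(1). \tag{15}$$

Pass to a subsequence along which the risk at $m_n$ tends to its upper limit, and put
$$\ell_n=n^{-1}\|m_n-P_{E(m_n+\xi)}m_n\|^2 .$$
We claim that
$$\ell_n\ge R-o_p(1). \tag{16}$$
Otherwise, for some $R'<R$, the probability $P(\ell_n\le R')$ is bounded away from zero along a further subsequence. By Lemma 5, with high probability one of the summands of $E^+$ is then within squared distance $nR'$ of $m_n$. The squared distance in (15) is always at most $\|m_n\|^2=O(n)$. The risk is therefore at most $R'+o(1)$, a contradiction.

**Step 3: two alternatives.** Fix $\nu\in\mathbb R$, to be chosen below, and let $\delta=\beta-\beta^*=\pm h/\sqrt n$. Under (b) take $f=0$ and $g=m_n$. Under (a) take $g=0$ and $f=m_n/(1-k\delta)$. In both cases $\mathbb EB'=m_n$. Choose the two unknown error variances so that
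$$\sigma_{A,n}^2=\sigma_A^2\Big(1\pm\frac{\nu}{\sqrt n}\Big),\qquad \sigma_{B,n}^2=\sigma_B^2\pm\frac{2kh\sigma_\eta^2-k^2\sigma_A^2\nu}{\sqrt n}.$$
Then $c_n=c_0\pm h\sigma_\eta^2/\sqrt n+O(1/n)$. Each coordinate of $B'$ has variance $\omega^2+O(1/n)$. Its covariance with the same coordinate of $A$ is $\pm b\omega^2/\sqrt n+O(1/n)$, where
$$b=(h\sigma_\eta^2-c_0\nu)/\omega^2 .$$

Choose $\nu_n\in\mathcal V_n$ with $\nu_n\to\nu$. Changing the mean of an isotropic normal vector by $o(1)$ in norm, or its coordinate variance by $o(n^{-1/2})$, changes its law by $o(1)$ in total variation. Up to this error, the two alternatives are
$$B'=m_n+\xi,\quad \xi\sim N(0,\omega^2I_n),\qquad A\mid B'\sim N\Big(\pm\frac{\chi hm_n+b\xi}{\sqrt n},\ \sigma_A^2\Big(1\pm\frac{\nu_n}{\sqrt n}\Big)I_n\Big).$$
The conditional means have norm $O_p(1)$. By Step 1, each rejection probability changes by $o(1)$ if they are replaced by $\pm x_n$, where
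$$x_n=P_{E(B')}(\chi hm_n+b\xi)/\sqrt n .$$

**Step 4: the size of the shift.** Since $m_n+\xi\in E(B')$, the components of $m_n$ and $\xi$ orthogonal to $E(B')$ are negatives of each other. Hence
$$\|x_n\|^2=\chi h^2q+b^2\omega^2-(\chi h-b)^2\ell_n+o_p(1),$$
where the first term is absent under (b). With $\Gamma=\Gamma(R)$, direct expansion gives
$$b^2\omega^2-(\chi h-b)^2R=\frac{(b\omega^2+\chi h\Gamma)^2}{\omega^2+\Gamma}-\chi h^2\Gamma .$$
Put $\vartheta_n=\|x_n\|^2/\sigma_A^2+\nu^2/2$. By (16),
$$\vartheta_n\le\frac{\chi h^2(q-\Gamma)}{\sigma_A^2}+\frac{\{h(\sigma_\eta^2+\chi\Gamma)-c_0\nu\}^2}{\sigma_A^2(\omega^2+\Gamma)}+\frac{\nu^2}{2}+o_p(1).$$
Now take $\nu=2c_0h(\sigma_\eta^2+\chi\Gamma)/(J+\sigma_A^2\Gamma)$. This gives $\vartheta_n\le\vartheta+o_p(1)$, where $\vartheta=h^2I_a(q,\Gamma)$ under (a) and $\vartheta=h^2I_b(\Gamma)$ under (b).

**Step 5: the power bound.** Under the null write $A=\sigma_AN$. The likelihood ratios of the two modified alternatives satisfy
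$$\log L_\pm=\pm\Big\{\frac{x_n^\top N}{\sigma_A}+\frac{\nu(\|N\|^2-n)}{2\sqrt n}\Big\}-\frac{\vartheta_n}{2}+o_p(1).$$
Given $B'$, the expression in braces is asymptotically $N(0,\vartheta_n)$, uniformly for bounded $\|x_n\|$. Put $\bar L=(L_++L_-)/2$ and $\kappa=e^{-\vartheta/2}\cosh(z\sqrt\vartheta)$. The average of the two powers is
$$\mathbb E_0(\varphi_n\bar L)\le\kappa\,\mathbb E_0\varphi_n+1-\mathbb E_0\min(\bar L,\kappa)\le\kappa\alpha+\mathbb E_0\Xi(\vartheta_n)+o(1),$$
where
$$\Xi(t)=\mathbb E\{e^{-t/2}\cosh(\sqrt t\,G)-\kappa\}_+,\qquad G\sim N(0,1).$$
The function $\Xi$ is bounded and continuous. It is nondecreasing by Jensen's inequality, because $e^{-t/2}\cosh(\mathsf B_t)$ is a martingale for a standard Brownian motion $\mathsf B$. The average power therefore has upper limit at most
$$\kappa\alpha+\Xi(\vartheta)=\mathbb E\big[e^{-\vartheta/2}\cosh(\sqrt\vartheta\,G)\,1\{|G|>z\}\big]=\Psi(\vartheta).$$
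For at least one of the two signs, the lower limit of the power is at most $\Psi(\vartheta)$. ∎

### Proof of Theorem 4 and Corollary 1

*Upper bounds.* Given a sequence of valid tests and $\omega_0<\omega$, take the estimators of Theorem 3. Choose $m_n\in\mathcal M_n$ at which their risk is within $1/n$ of its supremum. Theorem 3 then applies with $R=R^*(\omega_0)$. Letting $\omega_0\uparrow\omega$ gives the upper bounds in (i) and (ii). For (iii), take $m_n=0$ and $q=R=0$.

Only null parameters in the true model with sparse nuisance zero were used. If $\sigma_U=0$ under (b), then $c_0=\nu=0$, so $X$ has the same distribution at the null and at both alternatives. This proves the last assertion of Corollary 1.

*Attainment.* For each $a>0$, choose an estimator $\hat m^{(a)}$ whose maximal risk over $\mathcal M_n$ at noise level $a$ is within $1/n$ of the minimax risk. By Jensen's inequality it may be taken nonrandomized. Let $\mathcal N_n$ be a 1-net of $\{x\in\mathcal S_2:\|x\|\le n\}$, with $\log|\mathcal N_n|=O(s\log(epn))$. On input $v$, let the library return all the vectors
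$$x+\hat m^{(a)}(v-x+\rho N_j).$$
Here $x\in\mathcal N_n$, $1\le j\le n$, $\rho^2\in\{i/n:1\le i\le n^2\}$, and $a$ runs through the first $n$ terms of a fixed enumeration of the positive rationals. The logarithm of the size of this list is $O(\sqrt n\log n)$, as required. The library depends on neither $h$ nor the variances.

Consider any of the parameter sequences that define the guaranteed power, and condition on $\upsilon_2$. In the true ordering the input is
$$\tilde B=m_n+x_n+b_n+(\omega_n^2+\tau^2)^{1/2}N_0,$$
with $m_n\in\mathcal M_n$, $x_n\in\mathcal N_n$ and $\|b_n\|=O(1)$. Fix a rational $a>\omega$ and $\epsilon>0$, and let
$$\mathcal A_n=\{v:\ n^{-1}\|\hat m^{(a)}(v)-m_n\|^2\le R^*(a)+\epsilon\}.$$
By Markov's inequality, $\liminf P(m_n+aN\in\mathcal A_n)>0$. Some $\rho$ on the grid satisfies $\omega_n^2+\tau^2+\rho^2=a^2+O(1/n)$, and this discrepancy is negligible in total variation. Lemma 5 shows that the library has accuracy $R^*(a)+\epsilon$. As $a$ and $\epsilon$ are arbitrary, it has accuracy $R^*(\omega+)$, which equals $R^*(\omega)$ at a continuity point.

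Take the union of the libraries for the two classes. In the setting of (ii), choose $\lambda=o(n^{1/4})$ large enough that also $\sup_{\mathcal M_n}\|m\|_*=o(\lambda)$. The resulting test is DEF by Theorem 1. By Theorem 2 it attains each of the upper bounds. Substituting $\sigma_U=0$ in (i) gives the formula in Corollary 1. ∎
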